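# A short proof that compositional language is optimal over a noisy channel

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the optimality result of Kuciński, Kołodziej and Miłoś (2020). An object with $K$ features, each taking $d\ge 2$ values, is encoded one-to-one by $K$ symbols from a $d$-letter alphabet. The message crosses a memoryless symmetric channel with symbol error probability $0<\varepsilon<(d-1)/d$ and is decoded by the inverse map. For every distribution of messages, compositional encodings maximize the expected number of recovered features, and the maximum is $K(1-\varepsilon)$. Our proof computes one expectation and applies the inequality $e^x\ge 1+x$.

## 1. Introduction

A compositional language describes each feature of an object with a separate symbol. When one symbol is corrupted, the listener loses one feature and keeps the others. A language that spreads features over several symbols may lose more from the same error.

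Kuciński et al. (2020, Appendix C, Lemma 1) made this advantage precise for signaling games with one-to-one languages, one message position per feature, and as many symbols as each feature has values. They showed that no such language has a higher expected reward than a compositional one, provided that the channel is symmetric and memoryless and the transmitted symbol is its single most likely output.

Our contribution is a simpler proof under the same assumptions. Let $\Delta$ be the number of correctly decoded features minus the number of correctly transmitted symbols. We observe that there is a constant $\lambda>1$, depending only on the channel, such that
$$\mathbb E\,\lambda^{\Delta}=1$$
for every one-to-one language and every transmitted message. Hence $\mathbb E\Delta\le 0$, while a compositional language has $\Delta=0$.

Section 2 reviews earlier proofs and the origins of the ideas we use. Section 3 sets up the game, Section 4 contains the complete proof, and Section 5 concludes. The main proof does not use the appendices. They reprove a later version of the result, which allows nonlinear losses and includes a converse.

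## 2. Related work

Nowak & Krakauer (1999) studied noise as a source of structure in language. The statement considered here is due to Kuciński et al. (2020). Their proof sorts feature vectors into classes indexed by two agreement counts, finds a cycle of nonempty off-diagonal classes, and permutes the language along that cycle. The rearrangement inequality shows that this increases the reward for a given message. The step is repeated until no off-diagonal class remains, and the final reward is evaluated as a binomial sum.

Kuciński et al. (2021, Theorem 2 and Appendix F) extended the result to strictly increasing losses of the number of wrong features, and added that only compositional languages are optimal. Their argument also starts from a non-compositional language and proceeds by an explicit construction, based on an extremal choice. These are the two earlier proofs known to us. The proof in Section 4 never modifies the language, so it needs no classes, cycles, extremal choice or iteration.

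In information theory, the case of uniformly distributed messages follows from the classical optimality of uncoded transmission of a uniform source over a symmetric channel (Shannon (1959), Gastpar et al. (2003)). See also Kostina & Verdú (2013) for converses based on exponential tilting, and Jose & Kulkarni (2017, Section VII) for a proof by linear programming. The uniform-source result covers arbitrary decoders. In that generality it cannot hold for all distributions, since a constant decoder recovers a deterministic source perfectly.

We borrow from this literature the idea of viewing distortion as an affine function of a log-likelihood, which underlies the matching condition of Gastpar et al. (2003). The convexity step below is the textbook proof of Gibbs' inequality (see Cover & Thomas (2006, Chapter 2)). What we add is the observation that, for a bijective decoder, these ideas apply to each transmitted message separately. This handles all distributions at once, without mutual information, channel capacity or the rate-distortion function.

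## 3. Method

**Signaling game** Fix integers $K\ge2$ and $d\ge 2$. Let $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_K$ be the feature space, where $|\mathcal F_i|=d$, and let $A$ be an alphabet of size $d$. (In the notation of Kuciński et al. (2020), $d=F=d_s$.) We consider one-to-one languages $l\colon\mathcal F\to A^K$. Both sets have $d^K$ elements, so each such language is a bijection.

Let $\rho(\mathbf v,\mathbf w)=|\{i: v_i=w_i\}|$ count the positions at which two vectors agree. If $\mathbf s$ is sent and $\mathbf s'$ arrives, the agents earn one point for each feature that the receiver decodes correctly:
$$R(\mathbf s,\mathbf s',l)=\rho\big(l^{-1}(\mathbf s),l^{-1}(\mathbf s')\big).$$

**Compositionality** We call $l$ compositional if each position names one feature. That is, $l(\mathbf f)_j=\sigma_j(f_{\phi(j)})$ for some permutation $\phi$ of $\{1,\dots,K\}$ and bijections $\sigma_j\colon\mathcal F_{\phi(j)}\to A$. Such languages exist because $|\mathcal F_i|=|A|$. Reordering positions and renaming values does not change the number of agreements, so a compositional language satisfies
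$$R(\mathbf s,\mathbf t,l)=\rho(\mathbf s,\mathbf t)\qquad\text{for all }\mathbf s,\mathbf t\in A^K. \tag{1}$$

**Noise** The channel acts on symbols independently. It keeps a symbol with probability $1-\varepsilon$, and otherwise replaces it with one of the other $d-1$ symbols, chosen uniformly. Thus
$$\mathbb P(\mathbf s'=\mathbf t\mid\mathbf s)=(1-\varepsilon)^{\rho(\mathbf s,\mathbf t)}\Big(\frac{\varepsilon}{d-1}\Big)^{K-\rho(\mathbf s,\mathbf t)}=c\,\lambda^{\rho(\mathbf s,\mathbf t)}, \tag{2}$$
where
$$c=\Big(\frac{\varepsilon}{d-1}\Big)^K,\qquad \lambda=\frac{(1-\varepsilon)(d-1)}{\varepsilon}.$$
Note that $\lambda+d-1=(d-1)/\varepsilon$. In particular, $\lambda>1$ whenever $0<\varepsilon<(d-1)/d$.

## 4. Optimality of compositional communication

**Lemma 1** (Kuciński et al. (2020)). *In the game of Section 3, let $0<\varepsilon<(d-1)/d$ and let $\mu$ be any probability distribution on $A^K$. Every one-to-one language $l$ satisfies*
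$$\mathbb E_{\mathbf s\sim\mu}[R(\mathbf s,\mathbf s',l)]\le K(1-\varepsilon),$$
*and every compositional language attains equality.*

*Proof.* Fix $l$ and $\mathbf s$, and take expectations over the noise. Put $\mathbf f=l^{-1}(\mathbf s)$ and $\Delta=R(\mathbf s,\mathbf s',l)-\rho(\mathbf s,\mathbf s')$. Then
$$\mathbb E\,\lambda^\Delta
=c\sum_{\mathbf t\in A^K}\lambda^{\rho(\mathbf f,\,l^{-1}(\mathbf t))}
=c\sum_{\mathbf g\in\mathcal F}\lambda^{\rho(\mathbf f,\mathbf g)}
=c\,(\lambda+d-1)^K=1. \tag{3}$$
The first equality is (2), and the second holds because $l$ is a bijection. For the third, the sum factors over the $K$ coordinates, each of which has one agreeing value and $d-1$ others.

By $e^x\ge1+x$, we get
$$1=\mathbb E\,\lambda^\Delta\ge 1+(\log\lambda)\,\mathbb E\Delta.$$
Since $\lambda>1$, it follows that $\mathbb E\Delta\le0$. Each symbol survives with probability $1-\varepsilon$, so
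$$\mathbb E\,R(\mathbf s,\mathbf s',l)\le\mathbb E\,\rho(\mathbf s,\mathbf s')=K(1-\varepsilon).$$
By (1), equality holds for compositional $l$. Averaging over $\mathbf s\sim\mu$ completes the proof. $\square$

**Lost reward** The proof also gives the exact shortfall of a language. Let $p_{\mathbf s}(\mathbf t)=c\lambda^{\rho(\mathbf s,\mathbf t)}$ be the distribution of the channel output. Identity (3) says that $q_{\mathbf s}(\mathbf t)=c\lambda^{R(\mathbf s,\mathbf t,l)}$ is a probability distribution too. Since $\log(p_{\mathbf s}(\mathbf s')/q_{\mathbf s}(\mathbf s'))=-\Delta\log\lambda$, we have
$$K(1-\varepsilon)-\mathbb E_{\mathbf s\sim\mu}[R(\mathbf s,\mathbf s',l)]
=\frac{\mathbb E_{\mathbf s\sim\mu}\,\mathrm{KL}(p_{\mathbf s}\,\|\,q_{\mathbf s})}{\log\lambda}. \tag{4}$$

**Optimal languages** The divergence vanishes only when the two distributions coincide. By (4), $l$ is therefore optimal for $\mu$ exactly when $R(\mathbf s,\mathbf t,l)=\rho(\mathbf s,\mathbf t)$ for all $\mathbf s$ in the support of $\mu$ and all $\mathbf t\in A^K$. If $\mu$ has full support, this is condition (1), which holds only for compositional languages (Appendix A).

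## 5. Conclusions and future work

For one-to-one languages in the game of Section 3, with $0<\varepsilon<(d-1)/d$, the optimality of compositional communication follows from the single identity (3). The same identity expresses the lost reward as a Kullback–Leibler divergence.

Like the original statement, our argument requires the message space and the feature space to have the same size. A natural next step is to describe the optimal languages when the alphabet has spare symbols, as it does in the experiments of Kuciński et al. (2020).

## References

Brouwer, A. E., Cohen, A. M., and Neumaier, A. *Distance-Regular Graphs*. Springer, 1989.

Cover, T. M. and Thomas, J. A. *Elements of Information Theory*. Wiley, 2nd edition, 2006.

Gastpar, M., Rimoldi, B., and Vetterli, M. To code, or not to code: Lossy source–channel communication revisited. *IEEE Transactions on Information Theory*, 49(5):1147–1158, 2003.

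Hardy, G. H., Littlewood, J. E., and Pólya, G. *Inequalities*. Cambridge University Press, 1934.

Jose, S. T. and Kulkarni, A. A. Linear programming based converses for finite blocklength lossy joint source-channel coding. *IEEE Transactions on Information Theory*, 2017. arXiv:1608.03165.

Kostina, V. and Verdú, S. Lossy joint source-channel coding in the finite blocklength regime. *IEEE Transactions on Information Theory*, 2013. arXiv:1209.1317.

Kuciński, Ł., Kołodziej, P., and Miłoś, P. Emergence of compositional language in communication through noisy channel. In *1st Workshop on Language in Reinforcement Learning, ICML*, 2020.

Kuciński, Ł., Korbak, T., Kołodziej, P., and Miłoś, P. Catalytic role of noise and necessity of inductive biases in the emergence of compositional communication. In *Advances in Neural Information Processing Systems 34*, 2021. arXiv:2111.06464.

Nowak, M. A. and Krakauer, D. C. The evolution of language. *Proceedings of the National Academy of Sciences*, 96(14):8028–8033, 1999.

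Shannon, C. E. Coding theorems for a discrete source with a fidelity criterion. *IRE National Convention Record*, part 4, pp. 142–163, 1959.

## A. Languages that preserve agreement

The next lemma is the classical description of the isometries of a Hamming space (see Brouwer et al. (1989, Section 9.2)). We include a proof for completeness.

**Lemma 2.** *In the game of Section 3, a one-to-one language satisfying (1) is compositional.*

*Proof.* Identify $A$ and each $\mathcal F_i$ with $\{0,\dots,d-1\}$. Then $l$ is a permutation of $A^K$ that preserves $\rho$. The compositional languages form a group of such permutations, so it suffices to turn $l$ into the identity by composing it with them. Write $a\mathbf e_i$ for the word with $a$ at position $i$ and zeros elsewhere.

After renaming the symbols at each position, we have $l(\mathbf 0)=\mathbf 0$. Then $l$ permutes the words with exactly one nonzero entry. Two distinct such words agree in $K-1$ positions if their nonzero entries share a position, and in $K-2$ positions otherwise. Hence $l$ permutes the $K$ sets $\{a\mathbf e_i:a\ne0\}$. After reordering positions and renaming nonzero symbols, $l(a\mathbf e_i)=a\mathbf e_i$ for all $i$ and all $a\in A$.

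For any word $\mathbf v$, the entry $v_i$ is the unique $a\in A$ that maximizes $\rho(\mathbf v,a\mathbf e_i)$. Since $\rho(l(\mathbf v),a\mathbf e_i)=\rho(\mathbf v,a\mathbf e_i)$ for all $a$ and $i$, we conclude that $l(\mathbf v)=\mathbf v$. $\square$

## B. Nonlinear losses

Let $H\colon\{0,\dots,K\}\to\mathbb R$ be strictly increasing. Following Kuciński et al. (2021), define the loss at $\mathbf f\in\mathcal F$ by
$$J(l,\mathbf f)=\mathbb E\,H\big(K-R(\mathbf s,\mathbf s',l)\big),\qquad \mathbf s=l(\mathbf f).$$
Let $B$ be a binomial random variable with parameters $K$ and $\varepsilon$. We recover their Theorem 2 by replacing $e^x\ge1+x$ with a discrete tangent inequality. This is the standard dual-potential argument for the rearrangement inequality. For that inequality, see Hardy et al. (1934, Chapter X).

**Lemma 3** (Kuciński et al. (2021)). *In the game of Section 3, let $0<\varepsilon<(d-1)/d$ and let $H$ be strictly increasing. Then $J(l,\mathbf f)\ge\mathbb E H(B)$ for every one-to-one language $l$ and every $\mathbf f$. Equality holds for all $\mathbf f$ simultaneously if and only if $l$ is compositional.*

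*Proof.* Put $h(k)=-H(K-k)$, $\delta_j=h(j)-h(j-1)>0$, and $G(k)=\sum_{j=1}^k\lambda^{j-1/2}\delta_j$. For $x,y\in\{0,\dots,K\}$,
$$\lambda^x\big(h(y)-h(x)\big)\le G(y)-G(x), \tag{5}$$
with equality exactly when $x=y$. Indeed, the right side minus the left side equals $\sum_{j=x+1}^y(\lambda^{j-1/2}-\lambda^x)\delta_j$ if $y>x$, and $\sum_{j=y+1}^x(\lambda^x-\lambda^{j-1/2})\delta_j$ if $y<x$. In both cases every term is positive.

Fix $\mathbf s=l(\mathbf f)$. In (5), take $x=\rho(\mathbf s,\mathbf t)$ and $y=R(\mathbf s,\mathbf t,l)$, multiply by $c$, and sum over $\mathbf t\in A^K$. By (2), the left side sums to $\mathbb EH(B)-J(l,\mathbf f)$. Since $l$ is a bijection, $x$ and $y$ each take the value $k$ exactly $\binom Kk(d-1)^{K-k}$ times, so the right side sums to zero. This proves the bound.

Equality for all $\mathbf f$ means that $x=y$ for all $\mathbf s$ and $\mathbf t$, which is condition (1). By Section 3 and Lemma 2, this holds exactly when $l$ is compositional. $\square$
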